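# THE PRICE OF NOT RESETTING: WORST-CASE LOSS OF SIMULTANEOUS PERTURBATION CONTROL IN ERGODIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In control by simultaneous perturbation stochastic approximation (SPSA), a system is run under two opposite perturbations of the controller weights. If the system cannot be reset in between, the first perturbation also affects the second measurement. This paper determines the worst-case cost of that effect. We consider uniformly ergodic systems, with weights in a compact convex set, and suppose that some available controller takes any loss $\ell$ to an expected loss of at most $\alpha+\gamma\ell$ in one step, where $\gamma<1$. For randomized controllers whose control probabilities are affine in the weights, the worst-case long-run loss with resets is exactly $\alpha/(1-\gamma)$. Without resets it is $\alpha/(\frac12-\gamma)$ for $\gamma<\frac12$ and infinite for $\gamma\ge\frac12$, with or without gradient smoothing. We find the corresponding value for every fixed finite linear measurement scheme, and identify a two-measurement scheme that recovers the reset value. For look-up table controllers with $\gamma=0$, holding each perturbation for $m$ steps gives a finite worst case over convergent runs if and only if $m\le4$.

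*Key words and phrases:* Adaptive control, carry-over, gradient estimation, simultaneous perturbation, stochastic approximation.

## 1. Introduction

### 1.1. Scope of paper

Spall and Cristion (S&C) (1994) train a feedback controller for an unknown system by a smoothed form of SPSA. Each iteration runs the system for one step with weights $\theta+c\Delta$ and for one step with weights $\theta-c\Delta$, and compares the two losses. They describe two implementations. In one, the system is reset, so that both steps start from the same state. In the other, the second step starts where the first one ended.

Their convergence theorem does not separate these cases, because it treats both measurements as noisy values of a single function of the weights. Their experiments do separate them. The first of their two models was controlled without resets, while on the second the algorithm performed poorly unless the system was reset.

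This paper asks what a reset is worth. It has three goals: (1) to identify the direction that the algorithm follows without resets, (2) to compute exactly the long-run loss that can then be guaranteed, and (3) to determine which rearrangements of the measurements improve or destroy the guarantee.

### 1.2. Carry-over and earlier work

The bias in a single comparison is classical. In a two-period crossover trial, the usual contrast estimates the direct effect minus half the carry-over effect (Grizzle (1965)). Hu and Wager (2022) study the related estimation problem for switchback experiments on Markov systems. These works concern a fixed pair of treatments. In adaptive control the biased comparison is repeated indefinitely, and each result changes the controller being tested.

The usual remedy is to wait for the system to forget. Khong, Tan, Manzie, and Nešić (2015) use a waiting time in extremum seeking. Liu, Li, and Wai (2024) hold each perturbation over a growing window, chosen from the mixing rate, and reach approximate stationary points of the long-run loss. Tadić and Doucet (2017) bound the asymptotic error of gradient search in terms of its bias, which is informative when the bias is small. Lauand and Meyn (2026) show how negatively correlated probing affects asymptotic bias and covariance for a static objective. Nota and Thomas (2020) show that another biased direction, the usual discounted policy gradient, can lead to a worst possible policy.

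Here the measurement window is fixed, and the bias need not be small. We nevertheless obtain bounds on the loss itself. They hold from every initial condition, do not involve the mixing rate or the dimension, and cannot be improved. We know of no earlier result of this kind for SPSA without resets.

### 1.3. The performance problem

A method that looks one step ahead needs some assumption that looking one step ahead is enough. We assume that for some unknown weight vector the tracking loss $\ell\ge0$ satisfies

$$E\{\ell(x_{t+1})\mid x_t\}\le\alpha+\gamma\,\ell(x_t),\qquad \alpha>0,\quad 0\le\gamma<1. \tag{1.1}$$

No method can guarantee a long-run loss below $\alpha/(1-\gamma)$, since a system with that constant loss satisfies (1.1).

Under the conditions of Section 4, and for randomized controllers that are affine in the weights, SPSA with resets attains this value. Without resets the worst case is larger by the factor $2(1-\gamma)/(1-2\gamma)$ when $\gamma<\frac12$, and is infinite otherwise. Thus a guarantee without resets requires a controller that removes more than half of the current loss in one step.

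Section 2 describes the system and the algorithm. Section 3 introduces the lag weights that summarize a measurement scheme. Section 4 proves the main result. Section 5 studies deterministic controllers and look-up tables, and Section 6 discusses the limits of the results.

## 2. Background Material: The System and the Algorithm

Subsection 2.1 fixes the model, and Subsection 2.2 writes the algorithm in a form that covers many measurement schemes at once.

### 2.1. Systems and controllers

The state evolves by $x_{t+1}=\phi(x_t,u_t,e_t)$, where $u_t$ is the control, the noise terms $e_t$ are i.i.d., and $\phi$ is unknown. Past outputs and controls may be included in the state. The controller weights lie in a compact convex set $\Theta\subset R^p$ with nonempty interior. Write $P_\theta f(x)$ for the mean of $f(x_{t+1})$ when $x_t=x$ and the weights are $\theta$. Performance is measured by

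$$\Lambda=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ell(x_t).$$

We call a controller *randomized* if it draws $u_t$ from a distribution that, for each state, is affine in $\theta$. An example is a random choice among several fixed networks, with probabilities given by $\theta$. For such a controller $P_\theta$ is affine in $\theta$, however nonlinear $\phi$ may be.

A *table controller* is the following special case. There are finitely many states and controls, and $\theta$ lists the control probabilities separately for each state, omitting one per state. We also require every state to have positive stationary probability under every $\theta$. A table can represent any feedback law, so it is an idealization of a universal approximator.

### 2.2. Smoothed SPSA with a general measurement scheme

A *scheme* of length $N$ is a pair of bounded, mean-zero random vectors $s=(s_1,\dots,s_N)$ and $r=(r_1,\dots,r_N)$ with $\sum_iE(s_ir_i)=1$. The vector $s$ specifies the perturbations, and $r$ specifies how the losses are combined.

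At iteration $k$ we draw a fresh independent copy of $(s,r)$ for each of the $p$ coordinates. This gives vectors $S_{k,i},R_{k,i}\in R^p$. The system then runs for $N$ consecutive steps with weights

$$\theta_{k,i}=\hat\theta_{k-1}+c_k(S_{k,i}+\eta_{k,i}),\qquad i=1,\dots,N,$$

producing states $x_{k,1},\dots,x_{k,N}$. The offsets $\eta_{k,i}$ are uniformly bounded and are fixed before iteration $k$. Their only role is to keep $\theta_{k,i}$ in $\Theta$. When the $c_k$ are small enough, shrinking toward an interior point provides them (Flaxman, Kalai, and McMahan (2005)). The update is

$$\hat g_k=\frac1{c_k}\sum_{i=1}^NR_{k,i}\,\ell(x_{k,i}), \tag{2.1a}$$

$$G_k=\rho_kG_{k-1}+(1-\rho_k)\hat g_k,\qquad G_0=0, \tag{2.1b}$$

$$\hat\theta_k=\Pi(\hat\theta_{k-1}-a_kG_k), \tag{2.1c}$$

where $\Pi$ is Euclidean projection onto $\Theta$.

Let $\Delta$ denote a symmetric random sign. Apart from the constraint, the non-reset algorithm of S&C is the case $s=(\Delta,-\Delta)$, $r=s/2$. Their optional nominal step is an extra first step with $s_i=r_i=0$.

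In the *reset algorithm*, both perturbed steps start from the current state and are then undone. The system next takes one step with $\hat\theta_k$, and only that step is counted in $\Lambda$.

## 3. Overview of the Effect of Carry-Over

Subsection 3.1 describes the mean search direction, which is justified in Section 4. Subsection 3.2 evaluates it for several schemes.

### 3.1. The mean direction

Let $\mu_\theta$ be the stationary distribution of $P_\theta$, and let $J(\theta)=\mu_\theta\ell$. Define

$$g_j(\theta)=\mu_\theta(\nabla P_\theta)P_\theta^{\,j}\ell,\qquad j\ge0,$$

where the derivative acts only on the indicated factor. This is the effect of changing the weights for a single step, measured on the loss $j$ steps after that step. In particular, $g_0$ is the one-step-ahead gradient that the algorithm is meant to follow.

The *lag weights* of a scheme, and their total, are

$$w_j=\sum_{i=1}^{N-j}E(s_ir_{i+j}),\qquad W=\sum_{j=0}^{N-1}w_j .$$

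Thus $w_0=1$, and we put $w_j=0$ for $j\ge N$. The algorithm actually follows

$$h(\theta)=\sum_jw_jg_j(\theta). \tag{3.1}$$

For the reset algorithm $h=g_0$. We include it in all statements below by setting $N=1$ and $W=w_0=1$.

### 3.2. Some schemes

| Scheme | $s$ | $r$ | Lag weights | $W$ |
|---|---|---|---|---|
| S&C pair | $(\Delta,-\Delta)$ | $s/2$ | $1,-\frac12$ | $\frac12$ |
| Unperturbed step first | $(0,\Delta)$ | $(-\Delta,\Delta)$ | $1,0$ | $1$ |
| Perturbed step first | $(\Delta,0)$ | $(\Delta,-\Delta)$ | $1,-1$ | $0$ |
| Pair and its reversal | $(\Delta,-\Delta,-\Delta,\Delta)$ | $s/4$ | $1,-\frac14,-\frac12,\frac14$ | $\frac12$ |
| Centered batch | $N$ independent signs | $r_i=\frac{s_i-\bar s}{N-1}$ | $w_j=-\frac{N-j}{N(N-1)}$, $1\le j<N$ | $\frac12$ |
| Hold for $m$ steps | $\Delta$ repeated $m$ times, then $-\Delta$ repeated $m$ times | $s/(2m)$ | see (5.3) | $\frac12$ |

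The S&C pair follows $g_0-\frac12g_1$. It acts like a two-step planner with discount factor $-\frac12$, giving a control credit for making the following step worse.

The repeated value $W=\frac12$ has a simple cause. Suppose that $\sum_ir_i=0$, so that adding a constant to the loss has no effect, and that $E(s_ir_j)=E(s_jr_i)$ for all $i,j$. Then

$$0=E\Big(\sum_is_i\Big)\Big(\sum_ir_i\Big)=1+2\sum_{j\ge1}w_j. \tag{3.2}$$

The same identity makes sample autocorrelations sum to $-\frac12$ (Percival (1993)).

## 4. Worst-Case Loss for Randomized Controllers

Subsection 4.1 states the conditions and connects the algorithm to $h$. Subsection 4.2 describes the systems used in the lower bounds. Subsection 4.3 gives the main result.

### 4.1. Conditions and an averaging lemma

**C.1.** The gains $a_k,c_k$ are positive, $a_k$ is nonincreasing, $ka_k\to\infty$, $c_k\to0$, and $\sum_k(a_k/c_k)^2<\infty$.

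**C.2.** $1>\rho_1\ge\rho_2\ge\cdots\ge0$.

**C.3.** $P_\theta\ell^2(x)$ is bounded in $(\theta,x)$. For measurable $f$ with $|f|\le1+\ell$, the function $P_\theta f(x)$ is twice continuously differentiable in $\theta$, with derivatives bounded uniformly in $\theta$, $x$ and $f$.

**C.4.** $P_\theta^n(x,\cdot)$ converges to $\mu_\theta$ in total variation at a geometric rate, uniformly in $\theta$ and $x$.

**C.5.** For some $\theta^\circ\in\Theta$, $P_{\theta^\circ}\ell\le\alpha+\gamma\ell$ at every state, where $\alpha>0$ and $0\le\gamma<1$.

Conditions C.1 and C.2 allow the usual power-law gains, together with no smoothing, constant smoothing, or the decaying smoothing of S&C. For a randomized controller, the second part of C.3 follows from the first. Condition C.4 excludes unstable systems, but its constants are not known to the algorithm and do not enter the bounds. Condition C.5 is (1.1).

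The proof of the following lemma combines the projection inequality of Zinkevich (2003) with the Poisson equation method (Benveniste, Métivier, and Priouret (1990)).

**Lemma 1.** *Let C.1–C.4 hold. Then $J$ and $h$ are continuous, and almost surely (a.s.)*

$$\Lambda=\limsup_{n\to\infty}\frac1n\sum_{k=1}^nJ(\hat\theta_{k-1}), \tag{4.1}$$

$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^nh(\hat\theta_{k-1})^T(\hat\theta_{k-1}-\theta')\le0\quad\text{for all }\theta'\in\Theta. \tag{4.2}$$

*If $\Theta$ is a product of blocks, (4.2) also holds for each block separately.*

**Proof.** Let $\mathcal F_k$ be the history through iteration $k$, and let $\xi_k$ be the state at the end of that iteration.

*Step 1: the conditional mean.* Given $\mathcal F_{k-1}$ and the draws $S_{k,\cdot},R_{k,\cdot}$, the mean of $\ell(x_{k,i})$ is $P_{\theta_{k,1}}\cdots P_{\theta_{k,i}}\ell(\xi_{k-1})$. Expand each factor about $\hat\theta_{k-1}$ using C.3. Since $ER_{k,i}=0$, the constant term and the first-order offset terms contribute nothing to the mean of $\hat g_k$. Since $E(R_{k,i}S_{k,t}^T)=E(r_is_t)I$, we obtain

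$$E(\hat g_k\mid\mathcal F_{k-1})=H(\hat\theta_{k-1},\xi_{k-1})+O(c_k), \tag{4.3}$$

where

$$H(\theta,x)=\sum_{t\le i}E(r_is_t)\,P_\theta^{t-1}(\nabla P_\theta)P_\theta^{i-t}\ell(x).$$

For the reset algorithm, (4.3) holds with $H=\nabla P_\theta\ell$. In either case $H$ is bounded and Lipschitz in $\theta$ uniformly in $x$, and $\mu_\theta H(\theta,\cdot)=h(\theta)$. Also $E(\|\hat g_k\|^2\mid\mathcal F_{k-1})=O(c_k^{-2})$.

*Step 2: a pathwise inequality.* By C.1, $\sum a_k^2\|\hat g_k\|^2<\infty$ a.s. Since

$$a_k\|G_k\|\le\rho_1a_{k-1}\|G_{k-1}\|+a_k\|\hat g_k\|,$$

we also have $\sum a_k^2\|G_k\|^2<\infty$. Hence $\hat\theta_k-\hat\theta_{k-1}\to0$. Moreover, both $\max_{k\le n}\|G_k\|$ and $\sum_{k\le n}a_k\|G_k\|^2$ are $O(1/a_n)$, with random constants.

Put $D_k=\hat\theta_k-\theta'$. Projection does not increase distances, so

$$2G_k^TD_{k-1}\le a_k^{-1}\big(\|D_{k-1}\|^2-\|D_k\|^2\big)+a_k\|G_k\|^2.$$

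Since $a_k$ is nonincreasing and $D_k$ is bounded, summing gives $\sum_{k\le n}G_k^TD_{k-1}\le O(1/a_n)$.

With $\lambda_k=\rho_k/(1-\rho_k)$ we have $\hat g_k=G_k+\lambda_k(G_k-G_{k-1})$. Summation by parts gives

$$\sum_{k\le n}(\hat g_k-G_k)^TD_{k-1}=\lambda_nG_n^TD_{n-1}+\sum_{k<n}G_k^T(\lambda_kD_{k-1}-\lambda_{k+1}D_k).$$

The last parenthesis has norm at most $(\lambda_k-\lambda_{k+1})\operatorname{diam}\Theta+\lambda_1a_k\|G_k\|$, so the right side is $O(1/a_n)$. Since $na_n\to\infty$, it follows that $\sum_{k\le n}\hat g_k^TD_{k-1}\le o(n)$.

Condition C.1 implies $\sum(kc_k)^{-2}<\infty$. The martingale strong law and (4.3) now give

$$\limsup_n\frac1n\sum_{k\le n}H(\hat\theta_{k-1},\xi_{k-1})^TD_{k-1}\le0\quad\text{a.s.} \tag{4.4}$$

*Step 3: averaging over the state.* Let $F(\theta,x)$ be bounded and Lipschitz in $\theta$ uniformly in $x$. Put $\bar F(\theta)=\mu_\theta F(\theta,\cdot)$ and

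$$\Phi(\theta,\cdot)=\sum_{n\ge0}\big\{P_\theta^{nN}F(\theta,\cdot)-\bar F(\theta)\big\}.$$

By C.3 and C.4, $\bar F$ is a uniform limit of Lipschitz functions, and the series converges uniformly. Hence $\bar F$ is continuous, and $\Phi$ is bounded and uniformly continuous in $\theta$, uniformly in $x$. Also $F-\bar F=\Phi-P_\theta^N\Phi$.

The weights used in iteration $k$ differ from $\hat\theta_{k-1}$ by $o(1)$ in conditional mean norm. For the retained step of the reset algorithm, this follows from the bound $a_{k-1}\|G_{k-1}\|+O(a_k/c_k)$. Therefore $F(\hat\theta_{k-1},\xi_{k-1})-\bar F(\hat\theta_{k-1})$ equals

$$\big\{\Phi(\hat\theta_{k-1},\xi_{k-1})-\Phi(\hat\theta_k,\xi_k)\big\}+\big\{\Phi(\hat\theta_{k-1},\xi_k)-E[\Phi(\hat\theta_{k-1},\xi_k)\mid\mathcal F_{k-1}]\big\}+o(1).$$

The first term telescopes, and the second is a bounded martingale difference. Thus the average over $k\le n$ tends to zero a.s.

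Taking $F=H^T(\theta-\theta')$ turns (4.4) into (4.2) for a fixed $\theta'$. A countable dense set of $\theta'$ suffices, because $h$ is bounded. On a product set the projection acts blockwise, so the same proof applies to each block.

Finally take $F=N^{-1}\sum_{i=1}^NP_\theta^i\ell$, for which $\bar F=J$. The average loss in iteration $k$ has conditional mean $F(\hat\theta_{k-1},\xi_{k-1})+o(1)$ and bounded conditional variance. The martingale strong law gives (4.1); since $\ell\ge0$, it is enough to consider times that are multiples of $N$. ∎

Say that the weights *settle* at $\theta$ if $n^{-1}\sum_{k\le n}\|\hat\theta_k-\theta\|\to0$. Every convergent run settles. Lemma 1 has two immediate consequences, each holding a.s.

**(S1)** If the weights settle at $\theta$, then $\Lambda=J(\theta)$, and $h(\theta)^T(\theta-\theta')\le0$ in each block for all $\theta'$.

**(S2)** Suppose that a block is $[0,1]$, and that its component of $h(\hat\theta_k)$ is at most $-\delta<0$ for all $k$ outside a set of density zero. Then that weight settles at 1. (Take $\theta'=1$ in (4.2).)

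### 4.2. Ladder systems

Take a finite acyclic directed graph with a single sink. Each node is a state with a prescribed loss, and the sink has loss zero. Every other node has one or two successors. When there are two, the control chooses between them, and the choices are called *advance* and *retreat*.

Append to the sink a line of $N$ states of loss zero. From the last of these the system jumps, with probability $1-\varepsilon$, to a designated starting node of loss zero. With probability $\varepsilon$ it jumps to a uniformly chosen state. The controller has one weight $\theta_x\in[0,1]$ for each two-way node $x$, namely the probability of advancing. We call this a *ladder system*.

The last state is reached in bounded time and has a self-loop. Hence C.4 holds by Doeblin's condition, and $\mu_\theta(x)$ is bounded away from zero. Condition C.3 is immediate, and the controller is a table.

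For a node $x$, let $v(x)=\sum_jw_j\ell_j$, where $\ell_0=\ell(x),\ell_1,\ldots$ are the losses along the path from $x$ that never retreats.

**Lemma 2.** *Let C.1 and C.2 hold. Suppose that at every two-way node of a ladder system, the advance successor $x^+$ and the retreat successor $x^-$ satisfy $v(x^+)<v(x^-)$. Then, from every initial condition, the weights settle a.s. at $\mathbf 1=(1,\dots,1)$.*

**Proof.** Put $v_\theta=\sum_jw_jP_\theta^j\ell$. The component of $h$ belonging to $x$ is $\mu_\theta(x)\{v_\theta(x^+)-v_\theta(x^-)\}$. Because of the appended line, the expression in braces depends only on weights strictly downstream of $x$. It is continuous in those weights, and it is negative when they all equal 1. If they settle at 1, then so does $\theta_x$, by (S2). Induction from the sink completes the proof. ∎

This backward induction is that of a time-inconsistent planner (Strotz (1955)). Kleinberg and Oren (2014) use acyclic graphs in a similar way to study present-biased agents.

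### 4.3. The main result

For a scheme with lag weights $w_j$, define

$$B=\begin{cases}\dfrac{\alpha}{W-\gamma}&\text{if }\gamma<W\text{ and }w_j\le0\text{ for all }j\ge1,\\[2mm]\infty&\text{otherwise.}\end{cases}$$

**Proposition 1.** *Fix a scheme, $\alpha>0$ and $0\le\gamma<1$.*

*(a) If the controller is randomized and C.1–C.5 hold, then $\Lambda\le B$ a.s.*

*(b) For every $0<A<B$ there is a finite-state system with a randomized controller, satisfying C.3–C.5, on which $\Lambda>A$ a.s. This holds for every initial condition and for all gains and smoothing weights satisfying C.1 and C.2.*

**Proof.** (a) We may assume that $B<\infty$. Since $P_\theta$ is affine, $(\theta-\theta^\circ)^T\nabla P_\theta=P_\theta-P_{\theta^\circ}$. Stationarity of $\mu_\theta$ gives

$$h(\theta)^T(\theta-\theta^\circ)=WJ(\theta)-\mu_\theta P_{\theta^\circ}\ell-\sum_{j\ge1}w_j\,\mu_\theta P_{\theta^\circ}P_\theta^j\ell\ \ge\ (W-\gamma)J(\theta)-\alpha. \tag{4.5}$$

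The inequality uses C.5, $w_j\le0$ and $\ell\ge0$. Now apply (4.2) with $\theta'=\theta^\circ$, and then (4.1).

(b) We use two constructions.

*First construction.* This one makes no assumption on the signs of the $w_j$. Let $A'>A$ satisfy $(W-\gamma)A'<\alpha$. For a large integer $M$, put $K=M^2+2M$. Take a path of nodes $0,\dots,K$ with losses

$$y_n=A'\min\{n/M,\ 1,\ (K-n)/M\},$$

and put $y_n=0$ for $n>K$. Node 0 is the start and node $K$ is the sink. From node $n<K$, advancing leads to $n+1$. Retreating leads to an extra node of loss $\alpha+\gamma y_n$, whose only successor is the sink.

For small $\varepsilon$, the controller that always retreats satisfies C.5. At node $n$,

$$v(x^+)=\sum_jw_jy_{n+1+j}=Wy_n+O(1/M),\qquad v(x^-)=\alpha+\gamma y_n,$$

where the error term is uniform in $n$. Since $(W-\gamma)y_n\le\max\{0,(W-\gamma)A'\}<\alpha$, Lemma 2 applies for large $M$. By (S1), $\Lambda=J(\mathbf 1)$.

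As $\varepsilon\to0$, $J(\mathbf 1)$ tends to the average loss around the advancing cycle. This average is at least $A'M^2/(K+N+1)$. Taking $M$ large and then $\varepsilon$ small gives $\Lambda>A$. This proves (b) when $w_j\le0$ for all $j\ge1$.

*Second construction.* Suppose that $w_j>0$ for some $1\le j<N$, and take any $A'>A$. The control is a bit, equal to 1 with probability $\theta\in[0,1]$. The state $(b_0,\dots,b_{N+M-1})$ lists the last $N+M$ controls, most recent first. Set

$$\ell=\alpha(1-b_0)+A'b_0\Big(1+\frac{1-b_j}{w_j}\Big)b_Nb_{N+1}\cdots b_{N+M-1}.$$

Conditions C.3 and C.4 are clear. Since $P_0\ell=\alpha$, C.5 holds with $\theta^\circ=0$.

Here $g_i$ is the derivative of $E\ell$ with respect to the mean of $b_i$. For $i<N$, only $g_0$ and $g_j$ can be nonzero, and

$$g_0=-\alpha+A'\theta^M\Big(1+\frac{1-\theta}{w_j}\Big),\qquad g_j=-\frac{A'\theta^{M+1}}{w_j}.$$

Therefore

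$$h(\theta)=-\alpha+A'(1+1/w_j)\,\theta^M(1-\theta).$$

Since $\theta^M(1-\theta)\le1/M$, we have $h\le-\alpha/2$ on $[0,1]$ for large $M$. By (S2) and (S1), $\Lambda=J(1)=A'$. ∎

Passing from a pointwise inequality such as (4.5) to a bound for a learning process follows the pattern of Ross, Gordon, and Bagnell (2011) and Roughgarden (2015).

Proposition 1 has several practical consequences for randomized controllers.

First, the S&C pair has a guarantee exactly when $\gamma<\frac12$, while the reset algorithm has one for every $\gamma<1$. The failure at $\gamma\ge\frac12$ occurs for tables, so it is not caused by a controller with too little capacity. By (3.2), no symmetric scheme that cancels constants has a better threshold. In particular, a centered batch has threshold $\frac12$ however large the batch is.

Second, the order of the measurements matters. The two one-sided schemes in Subsection 3.2 are equivalent on a static problem; see Chen, Duncan, and Pasik-Duncan (1999) for one-sided differences. Here, taking the unperturbed step first gives $B=\alpha/(1-\gamma)$, the best value possible for any method. Taking it second gives $B=\infty$, even for $\gamma=0$.

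Third, the guarantee in (a) is one that exact gradient descent on $J$ lacks. In the bit system, take the loss $Ab_0(3-2b_1)$, so that $J(\theta)=A\theta(3-2\theta)$. Descent from any $\theta>\frac34$ ends at $\theta=1$, with loss $A$. On the other hand, C.5 holds with $\gamma=0$ for every $\alpha>0$, so the S&C pair attains $\Lambda=0$.

## 5. Studies of Two Other Controller Classes

Subsection 5.1 enlarges the class to allow deterministic controllers, and Subsection 5.2 restricts it to tables.

### 5.1. Controllers with convex one-step loss

Suppose only that $P_\theta\ell(x)$ is convex in $\theta$. This holds for quadratic loss when the control enters affinely, the noise is additive, and the controller is linear in its weights. In this class, any nonzero carry-over weight removes the guarantee.

**Proposition 2.** *Let C.1 and C.2 hold.*

*(a) Suppose that $w_j=0$ for all $j\ge1$. If C.3–C.5 hold and $P_\theta\ell(x)$ is convex in $\theta$ for every $x$, then $\Lambda\le\alpha/(1-\gamma)$ a.s.*

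*(b) Suppose that $w_j\ne0$ for some $j\ge1$. For every $A\ge1$ there is a system with multiplicative control, additive Gaussian noise, quadratic loss and controller $u_t=\theta\in[0,1]$ on which $\Lambda>A$ a.s. from every initial condition. Its one-step loss is convex, and it satisfies C.3–C.5 with $\alpha=2$ and $\gamma=0$.*

**Proof.** (a) Here $h=g_0$. Convexity gives

$$h(\theta)^T(\theta-\theta^\circ)\ge\mu_\theta(P_\theta\ell-P_{\theta^\circ}\ell)\ge(1-\gamma)J(\theta)-\alpha,$$

and Lemma 1 applies.

(b) Let $\varsigma$ be the sign of $w_j$, and let $0<\sigma\le\frac12$. With independent standard normal noises $e_t,e_t'$, set

$$z_{t+1}=u_t+\sigma e_t,\qquad z'_{t+1}=A\Big\{2-\varsigma\sin\frac{z_{t+1-j}-z_{t+1-N}}{\sigma}\Big\}u_t+\sigma e_t'.$$

The state is $(z_t',z_t,\dots,z_{t+1-N})$, and the loss is $(z_t-1)^2+(z_t')^2$.

The new observation is Gaussian with a bounded mean that is linear in $\theta$. This gives C.3 and convexity. After $N+1$ steps the law of the state does not depend on the initial state, which gives C.4. Also $P_0\ell=1+2\sigma^2\le2$, which gives C.5.

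Suppose that the weights used $0$, $j$ and $N$ steps back are $\theta_0$, $\theta_j$ and $\theta_N$. The expected loss is then

$$(\theta_0-1)^2+2\sigma^2+A^2\theta_0^2\,\psi\big((\theta_j-\theta_N)/\sigma\big),$$

where $\psi(a)=E\{2-\varsigma\sin(a+Z)\}^2$ and $Z\sim N(0,2)$. We have $4\le\psi(0)\le5$ and $\psi'(0)=-4\varsigma/e$. Hence

$$h(\theta)=-2+2\{1+A^2\psi(0)\}\theta-\frac{4|w_j|A^2}{e\sigma}\theta^2.$$

The maximum over $\theta$ of the sum of the last two terms is $O(\sigma)$. So $h\le-1$ on $[0,1]$ for small $\sigma$. By (S2) and (S1), $\Lambda=J(1)\ge4A^2>A$. ∎

### 5.2. Table controllers and the length of the hold

A natural response to carry-over is to hold each perturbation for $m$ steps. For $m\ge2$ this makes $w_1$ positive, so Proposition 1 gives $B=\infty$. However, the second construction uses one weight for all states. We now ask whether tables avoid the failure when $\gamma=0$.

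Call a bounded nonnegative sequence $(y_n)_{n\ge0}$ *admissible* if $\sum_jw_jy_{n+j}\le1$ for every $n\ge0$. Define

$$\kappa=\sup\Big\{\sum_{j\ge1}w_jy_{j-1}:\ y\text{ admissible}\Big\}\in[0,\infty]. \tag{5.1}$$

For $W>0$, put $B_{\rm tab}=\alpha/\{W(1-\kappa)\}$ if $\kappa<1$, and $B_{\rm tab}=\infty$ otherwise.

**Proposition 3.** *Let C.1 and C.2 hold, and let $\gamma=0$ and $W>0$.*

*(a) For a table controller satisfying C.3–C.5, $\Lambda\le B_{\rm tab}$ a.s. on the event that the weights settle.*

*(b) For every $0<A<B_{\rm tab}$ there is a system with a table controller, satisfying C.3–C.5, on which the weights settle and $\Lambda>A$ a.s., from every initial condition.*

*(c) For the scheme that holds each sign for $m$ steps, $B_{\rm tab}<\infty$ if and only if $m\le4$.*

**Proof.** (a) Assume that $\kappa<1$, and let the weights settle at $\theta$. Put $v_\theta=\sum_jw_jP_\theta^j\ell$. Let $V$ be the maximum of $v_\theta-\ell$, attained at $x^*$, and let $\beta=\alpha+V$.

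Apply (S1) to the block of state $x$, with $\theta'=\theta^\circ$, and divide by $\mu_\theta(x)$. This gives

$$\sum_jw_jP_\theta^{j+1}\ell(x)=P_\theta v_\theta(x)\le P_{\theta^\circ}v_\theta(x)\le\beta. \tag{5.2}$$

At a state with only one control, the first inequality is an equality. Averaging (5.2) over $\mu_\theta$ gives $WJ(\theta)\le\beta$, so we may assume that $\beta>0$.

Apply $P_\theta^n$ to (5.2) and evaluate at $x^*$. This shows that $y_n=P_\theta^{n+1}\ell(x^*)/\beta$ is admissible. Its value in (5.1) is $V/\beta$. Hence $\beta\le\alpha+\kappa\beta$, and $\Lambda=J(\theta)\le B_{\rm tab}$.

(b) If $\kappa=0$, use the first construction of Proposition 1. Otherwise choose $0<\kappa'<\min(\kappa,1)$ with $\alpha/(1-\kappa')>WA$.

Take an admissible sequence whose value in (5.1) exceeds $\kappa'$. Multiply its $n$th term by $(1-n/M)^+$. This leaves every constraint sum at most $1+O(1/M)$, and it changes the value by $O(1/M)$. For large $M$, rescaling therefore gives a finitely supported $y\ge0$ of value exactly $\kappa'$, with $\sum_jw_jy_{n+j}<1$ for every $n$.

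Define $\beta_0=\alpha$ and $\beta_l=\alpha+\kappa'\beta_{l-1}$. We build a ladder system in layers.

- Layer 0 is a node $E_0$ of loss $\alpha$ that leads to the sink.
- Layer $l\ge1$ starts at a node $E_l$ of loss $\alpha$. It advances through nodes with losses $\beta_{l-1}y_0,\beta_{l-1}y_1,\dots$, and enters the sink after the last nonzero term.
- From every node of layer $l\ge1$, retreat leads to $E_{l-1}$.

Then $v(E_l)=\beta_l$. Every advance successor of a node in layer $l$ has

$$v=\beta_{l-1}\sum_jw_jy_{n+j}<\beta_{l-1}=v(E_{l-1})$$

for the appropriate $n$.

Since $\beta_l\to\alpha/(1-\kappa')$, there are $L$ and $A'>A$ with $WA'<\beta_L$. Keep layers $0,\dots,L$. Add the trapezoidal path of height $A'$ from Proposition 1 as the starting path, with all its retreats leading to $E_L$. When this path is long enough, the hypothesis of Lemma 2 holds at every two-way node. For small $\varepsilon$, always retreating satisfies C.5 with $\gamma=0$. As before, a long path and a small $\varepsilon$ give $\Lambda=J(\mathbf 1)>A$.

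(c) Put $\omega_j=2mw_j$. Counting equal and opposite signs at distance $j$ gives

$$\omega_j=2m-3j\quad(0\le j\le m),\qquad \omega_j=j-2m\quad(m\le j\le2m), \tag{5.3}$$

with $\omega_j=0$ otherwise, and $\sum_j\omega_j=m$. For $m=1$ we have $\kappa=0$. So let $m\ge2$, in which case $w_1=1-3/(2m)>0$.

After halving $y$, the constraints become $U_n:=\sum_j\omega_jy_{n+j}\le m$, and $m\kappa$ is the supremum of

$$\sum_{j\ge0}\omega_{j+1}y_j=w_1U_0+\sum_{j\ge0}d_jy_j,\qquad d_j=\omega_{j+1}-w_1\omega_j. \tag{5.4}$$

Here $d_j=-9j/(2m)$ for $j<m$, $d_j=3j/(2m)-2$ for $m\le j<2m$, and $d_j=0$ afterwards. Note that $w_1m=m-\frac32$.

*The case $m\ge5$.* Let $i=\lceil2m/3\rceil$ be the number of positive $\omega_j$, and let $\Omega$ be their sum. Writing $i=2m/3+\delta$, we have

$$\Omega=\tfrac23m^2+m+\tfrac32\delta(1-\delta)\ge\tfrac23m^2+m.$$

The tail sums $\tau_l=\sum_{j\ge l}\omega_j$ satisfy $\tau_0=m$, $\tau_i=m-\Omega$, and $\tau_l\le0$ for $l\ge1$. Set

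$$y_{2m-1}=\frac{\Omega}{2m},\qquad y_0=\frac{m+y_{2m-1}}{2m},\qquad y_n=1\quad(n\ge2m-1+i),$$

and let all other terms be zero.

Then $U_0=m$. For $n\ge2m$, $U_n$ is a tail sum, so it is at most $m$. For $n=2m-1-l$ with $0\le l\le2m-2$, we have $U_n=\omega_l\Omega/(2m)+\tau_{i+l}$. This is nonpositive if $l\ge i$. If $l<i$, the bound $\omega_j\ge-m$ gives

$$U_n\le\Omega-\frac{3l\Omega}{2m}+(m-\Omega)+lm\le m.$$

So all the constraints hold. Finally,

$$\sum_jd_jy_j=\Big(1-\frac3{2m}\Big)\frac{\Omega}{2m}\ge\frac{4m^2-9}{12m}>\frac32\qquad(m\ge5).$$

By (5.4), $\kappa>1$.

*The cases $m=2,3,4$.* It suffices to find $q_n\ge0$ with $m\sum_nq_n<\frac32$ such that

$$\zeta_j:=\sum_nq_n\omega_{j-n}\ge\max(d_j,0)\quad\text{for all }j.$$

Indeed, we then have $\sum_jd_jy_j\le\sum_nq_nU_n\le m\sum_nq_n$, and (5.4) gives $\kappa<1$.

The table gives such sequences. Both $q$ and $\zeta$ are zero before the starting index. From that index their terms are listed after multiplication by the stated scale, with the $\zeta_j$ rounded down. After its last listed term, each sequence continues geometrically with the stated ratio.

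| $m$ | Positive $d_j$ | Start | Scale | Ratio | $q$ | $\zeta$ | $m\sum q_n$ |
|---|---|---|---|---|---|---|---|
| 2 | $d_3=\frac14$ | 3 | 16 | 0.9 | 1 | 4, 4.6, 2.1, 0.9 | $5/4$ |
| 3 | $d_5=\frac12$ | 5 | 24 | $8/9$ | 2, 0, 0, 1 | 12, 6, 0, 0, 4.3, 5.4, 3.5, 1.1, 0.05 | $11/8$ |
| 4 | $d_6=\frac14$, $d_7=\frac58$ | 6 | 1000 | 0.93 | 32, 59, 0, 0, 24, 27, 8, 10, 15 | 256, 632, 359, 86, 5, 4, 6, 0, 4, 18, 32, 32, 29, 21, 6, 0.2 | $262/175$ |

Every entry in the last column is less than $\frac32$. ∎

Thus, in the worst case, a longer hold can do harm even when the controller can represent every feedback law. This does not conflict with results for growing windows, which eventually exceed the memory of any one system.

## 6. Concluding Remarks

For uniformly ergodic systems with randomized controllers affine in the weights, the value of a reset can be stated exactly. Giving it up changes the worst-case loss of the S&C algorithm from $\alpha/(1-\gamma)$ to $\alpha/(\frac12-\gamma)$, and leaves no guarantee once $\gamma\ge\frac12$. Smoothing as in C.2 does not change these values.

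The full guarantee returns if each perturbed loss is compared with an unperturbed loss measured just before it. This repair also covers deterministic controllers with convex one-step loss. An implementation that generates the nominal states of S&C already takes the required measurement.

The results concern long-run averages and give no convergence rates. The lower bounds use specially built systems. The numerical studies of S&C involve nonconvex networks, a periodic target and an unstable system, so they fall outside our conditions, and we do not claim to explain them. The upper bound in Proposition 3 covers only runs that settle. We do not know whether holds of two, three or four steps keep the loss bounded on all runs with table controllers.

## References

Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Chen, H. F., Duncan, T. E. and Pasik-Duncan, B. (1999). A Kiefer–Wolfowitz algorithm with randomized differences. *IEEE Trans. Automat. Control* **44**, 442–453.

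Flaxman, A. D., Kalai, A. T. and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Grizzle, J. E. (1965). The two-period change-over design and its use in clinical trials. *Biometrics* **21**, 467–480.

Hu, Y. and Wager, S. (2022). Switchback experiments under geometric mixing. arXiv:2209.00197.

Khong, S. Z., Tan, Y., Manzie, C. and Nešić, D. (2015). Extremum seeking of dynamical systems via gradient descent and stochastic approximation methods. *Automatica* **56**, 44–52.

Kleinberg, J. and Oren, S. (2014). Time-inconsistent planning: a computational problem in behavioral economics. *Proc. ACM Conference on Economics and Computation*.

Lauand, C. K. and Meyn, S. (2026). Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing. arXiv:2612.16645.

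Liu, H., Li, Q. and Wai, H.-T. (2024). Two-timescale derivative free optimization for performative prediction with Markovian data. arXiv:2310.05792.

Nota, C. and Thomas, P. S. (2020). Is the policy gradient a gradient? arXiv:1906.07073.

Percival, D. B. (1993). Three curious properties of the sample variance and autocovariance for stationary processes with unknown mean. *Amer. Statist.* **47**, 274–276.

Ross, S., Gordon, G. J. and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *Proc. AISTATS*.

Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. *J. ACM* **62**, Article 32.

Spall, J. C. and Cristion, J. A. (1994). Nonlinear adaptive control using neural networks: estimation with a smoothed form of simultaneous perturbation gradient approximation. *Statist. Sinica* **4**, 1–27.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Rev. Econom. Stud.* **23**, 165–180.

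Tadić, V. B. and Doucet, A. (2017). Asymptotic bias of stochastic gradient search. arXiv:1709.00291.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. International Conference on Machine Learning*.
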